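\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}
\usepackage{enumitem}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\clip}{clip}

\title{Projection onto the capped simplex without branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the solution of
\[
\min_{\x\in\bbR^D}\ \tfrac12\|\x-\y\|^2\qquad\text{s.t.}\quad
\x^\top\mathbf 1=s,\quad \mathbf 0\le\x\le\mathbf 1
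\]
is computed exactly, for every $\y\in\bbR^D$, by one fixed sequence of
$\calO(D\log\log D)$ additions, multiplications by constants and maxima.
Equivalently, it is computed by a ReLU network with that many weights.
Constructions based on sorting networks need order $D\log D$ operations. If
conditional moves are also allowed, a fixed sequence of $\calO(D)$ operations
suffices, which is optimal. Both bounds also hold for the exact median.
\end{abstract}

\section{The Problem}

Fix a dimension $D$ and a parameter $s\in[0,D]$. This note studies the map that
sends $\y\in\bbR^D$ to its projection onto the capped simplex, that is, to the
unique solution of
\begin{equation}\label{e:problem}
\min_{\x\in\bbR^D}\ \tfrac12\|\x-\y\|^2\qquad\text{s.t.}\quad
\x^\top\mathbf 1=s,\quad \mathbf 0\le\x\le\mathbf 1 .
\end{equation}
\citet{WangLu} solve \eqref{e:problem} exactly in $\calO(D^2)$ steps, and they
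stress that this count does not depend on a target accuracy. We ask for more:
the steps themselves must not depend on $\y$.

A \emph{program} is a fixed list of instructions. Each instruction computes
\[
u+v,\qquad c\,u\quad(c\text{ a constant}),\qquad\text{or}\qquad\max(u,v)
\]
in exact real arithmetic, where $u$ and $v$ are specified inputs, constants or
earlier results. There are no branches, no computed addresses, and no products
or quotients of two variables. Write $u_+=\max(u,0)$. Since
$\max(u,v)=v+(u-v)_+$, a program of length $\ell$ is a ReLU network with skip
connections that has $\calO(\ell)$ units and weights. We also consider an
optional fourth instruction, the \emph{conditional move}, which returns $u$ if
$v>0$ and $0$ otherwise. Throughout, $\log\log n$ stands for
$\max(1,\log\log n)$.

\begin{thm}\label{t:main}
For all $D$ and $s$, the solution of \eqref{e:problem} is computed exactly, for
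every $\y\in\bbR^D$,
\begin{enumerate}[label=(\alph*)]
\item by a program of length $\calO(D\log\log D)$;
\item by a program of length $\calO(D)$ that also uses conditional moves.
\end{enumerate}
The implied constants are absolute. The same bounds hold for computing the
$k$-th smallest entry of $\y$, for any given $k$.
\end{thm}

\begin{rmk}
With branching and computed addresses, \eqref{e:problem} can be solved in
$\calO(D)$ time as a continuous quadratic knapsack problem
\citep{Brucker,Kiwiel}; see \citet{Secchin} and \citet{Liu} for recent methods.
No algorithm has a smaller order of growth. Part (b) keeps this optimal count
while removing all data-dependent control.
\end{rmk}

\begin{rmk}
Part (a) is the main contribution. The exact constructions we know for this
instruction set start from a sorting network, even for the probability simplex
($s=1$) and for the median. The hardware design of \citet{Wasson} does so too.
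Sorting networks have optimal size $\Theta(D\log D)$ \citep{AKS}, and a
comparator network needs $\Omega(D\log D)$ comparators just to separate the
smaller half of its inputs from the larger half \citep{Alekseev}. To our
knowledge, (a) is the first $o(D\log D)$ bound for any of these three maps.
\citet{Dutta} give ReLU networks of linear width that approximate the median on
uniformly random inputs, whereas our networks are exact on all inputs.
\end{rmk}

\begin{rmk}
Part (b) is close to known work on oblivious compaction. Building on
\citet{Pippenger}, this can be done in linear time on a word RAM
\citep{OptORAMa}, and by Boolean circuits whose size is linear up to a
$\mathrm{poly}(\log^* n)$ factor \citep{ALS}. Those methods route data according
to the outcomes of comparisons. They do not apply to (a), where every
intermediate value is a continuous function of $\y$.
\end{rmk}

\section{The algorithm}

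For $L\le U$, let $\clip(u,L,U)=\min(\max(u,L),U)$. Scalar operations act on
vectors entrywise. Define
\begin{equation}\label{e:G}
G(t)=\sum_{i=1}^D\clip(y_i+t,0,1)-s
=\sum_{i=1}^D(t+y_i)_+-\sum_{i=1}^D(t+y_i-1)_+-s .
\end{equation}
As in \citet{WangLu}, the solution is $\clip(\y+\gamma,0,1)$, where
$G(\gamma)=0$. As in \citet{Brucker}, we shrink an interval around $\gamma$ and
reduce the number of breakpoints by a constant factor in each round. A program
cannot choose which breakpoints to discard, so we merge them in pairs instead.

For a list $\z$, let $\mu(\z)=\sum_i\delta_{z_i}$ be its counting measure. An
identity between such measures lets us rewrite any sum $\sum_i f(z_i)$. Put
$T(n)=n\log\log n$ in case (a) and $T(n)=n$ in case (b), and let
$B_0=2\cdot25^{90}$. We use two subroutines.

\begin{prop}\label{p:sub}
The following tasks on a list $\z$ of length $n$ have programs of length
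$\calO(T(n))$.
\begin{itemize}
\item \textsc{Select}: for a given $k$, output the $k$-th smallest entry.
\item \textsc{Split}, for $n$ divisible by $B_0$: output a number $p$, lists
$\va,\vb$ of length $n/2$ with $a_i\le p\le b_i$ for all $i$, and lists $P,Q$ of
length at most $2n/25$ each, such that
\[
\mu(\z)=\mu(\va)+\mu(\vb)+\mu(P)-\mu(Q).
\]
\end{itemize}
\end{prop}

The algorithm stores an interval $[L,U]$, the value $G(L)$, two lists $Z^+$ and
$Z^-$, and a short list $W$ of breakpoints with integer weights. They define
\[
H(t)=\sum_{z\in Z^+}(t-z)_+-\sum_{z\in Z^-}(t-z)_++\sum_{(p,w)\in W}w\,(t-p)_+ .
\]
We will show that $G-H$ is always constant on $[L,U]$. On that interval $G$ is
therefore evaluated as $G(t)=G(L)+H(t)-H(L)$. Write $\bar u=\clip(u,L,U)$ for the
current interval. The operation $\textsc{Cut}(p)$ computes
\begin{equation}\label{e:cut}
e=G(\bar p),\qquad L'=\max(L,\bar p-e_+),\qquad U'=\min(U,\bar p+(-e)_+),
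\end{equation}
stores $G(L')$, and replaces $[L,U]$ by $[L',U']$.

\begin{algorithm}[h!]
\caption{Projection by a fixed sequence of operations.}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $\y\in\bbR^D$, in any order.
\STATE With $k=\max(1,\lceil s\rceil)$, \textsc{Select} the $k$-th largest entry
$v$ of $\y$.
\STATE Set $[L,U]=[-v,1-v]$, $Z^+=-\y$, $Z^-=\mathbf 1-\y$ and $W=\emptyset$.
Compute $G(L)$ from \eqref{e:G}.
\WHILE{the longer list $Z^\sigma$, $\sigma\in\{+,-\}$, has at least $B_0$ entries}
\STATE \textsc{Split} its first $n=B_0\lfloor|Z^\sigma|/B_0\rfloor$ entries,
obtaining $p,\va,\vb,P,Q$.
\STATE $\textsc{Cut}(p)$.
\STATE Replace these $n$ entries by $P$ and the $n/2$ numbers
$\bar a_i+\bar b_i-\bar p$.
\STATE Append $Q$ to $Z^{-\sigma}$ and $(p,\sigma n/2)$ to $W$.
\ENDWHILE
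\STATE Apply $\textsc{Cut}$ to each remaining entry of $Z^+$ and $Z^-$.
\STATE Set $\gamma=\max_{1\le j\le D}\min\bigl(L-G(L)/j,\ U-G(U)/j\bigr)$.
\ENSURE $\x=\clip(\y+\gamma,0,1)$.
\end{algorithmic}
\end{algorithm}

The lengths of all lists and the weights in $W$ are independent of $\y$. Hence
the loop in Algorithm~\ref{alg} unrolls into a program.

\section{The proof}

We use two published results.
\begin{itemize}
\item There are sorting networks on $n$ inputs with $\calO(n\log n)$ comparators
\citep{AKS}. A comparator computes a minimum and a maximum, so it costs
$\calO(1)$ instructions.
\item Let $X$ count the marked items in independent samples of total size $\nu$,
each drawn without replacement. Then
$\Pr(X\ge\mathbb EX+t)\le e^{-2t^2/\nu}$ for $t>0$ \citep{Hoeffding}.
\end{itemize}
We first derive the theorem from Proposition~\ref{p:sub}, and then construct the
subroutines.

\begin{proof}[Proof of Theorem~\ref{t:main}]
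Suppose $G(\gamma)=0$ and let $\x=\clip(\y+\gamma,0,1)$. Then $\x$ is feasible,
and every feasible $\x'$ satisfies $(x_i-y_i-\gamma)(x_i'-x_i)\ge0$ for all $i$.
Summing gives $(\x-\y)^\top(\x'-\x)\ge0$, so $\x$ solves \eqref{e:problem}.

Fewer than $k$ entries of $\y$ exceed $v$, and at least $k$ entries are at least
$v$. Hence
\[
G(-v)\le k-1-s\le0\le k-s\le G(1-v).
\]
On $I=[-v,1-v]$, a coordinate with $y_i=v$ contributes slope $1$ to $G$. All
slopes of $G$ on $I$ are therefore integers between $1$ and $D$, and $G$ has a
unique zero $\gamma^*$ in $I$. We claim that before and after each round,
\begin{equation}\label{e:inv}
\gamma^*\in[L,U]\subseteq I\qquad\text{and}\qquad
G-H\text{ is constant on }[L,U].
\end{equation}
This holds initially by \eqref{e:G}.

In \eqref{e:cut}, the number $\bar p-\gamma^*$ has the sign of $e$, and
$|\bar p-\gamma^*|\le|e|$ because the slopes are at least $1$. Thus
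$\gamma^*\in[L',U']$, and a cut preserves \eqref{e:inv}. Also, $U'=\bar p$ if
$e\ge0$, and $L'=\bar p$ if $e\le0$. So after $\textsc{Cut}(p)$ we have
$p\notin(L,U)$, and this remains true as the interval shrinks.

Now consider lines 6 and 7, and put $c_i=\bar a_i+\bar b_i-\bar p$. If $p\ge U$,
then $\bar b_i=\bar p$ and $c_i=\bar a_i$. If $p\le L$, then $\bar a_i=\bar p$
and $c_i=\bar b_i$. In both cases $\{\bar a_i,\bar b_i\}=\{c_i,\bar p\}$ as
multisets. For any $u$ and any $t\in[L,U]$ we have
$(t-u)_+=(t-\bar u)_++(L-u)_+$. Consequently
\[
(t-a_i)_++(t-b_i)_+-(t-c_i)_+-(t-p)_+
\]
is constant on $[L,U]$. Together with the identity supplied by \textsc{Split},
this shows that lines 6 and 7 change $H$ by a constant on $[L,U]$. This proves
\eqref{e:inv}.

After line 9, no breakpoint of $H$ lies in $(L,U)$. Hence
$G(t)=j^*(t-\gamma^*)$ on $[L,U]$ for some $j^*\in\{1,\dots,D\}$. For $j\ge j^*$
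we have $L-G(L)/j\le\gamma^*$, and for $j\le j^*$ we have $U-G(U)/j\le\gamma^*$.
Both are equalities when $j=j^*$. So line 10 returns $\gamma^*$.

It remains to count instructions. Let $N=|Z^+|+|Z^-|$ at the start of a round.
Then $n\ge N/4$, and the round reduces $N$ by at least
$n/2-4n/25\ge n/3\ge N/12$. There are thus $\calO(\log D)$ rounds, and
$|W|=\calO(\log D)$. A round costs $\calO(T(N)+\log D)$, and these costs sum to
$\calO(T(D))$. The other lines also cost $\calO(T(D))$. The assertion about the
$k$-th smallest entry is \textsc{Select} itself.
\end{proof}

\paragraph{Shortening a sparse list.}
The main task is to replace a long nonnegative list with few nonzero entries by
short lists. We begin with a standard random construction of an unbalanced
expander. Given a partition of $\{1,\dots,n\}$ into blocks and a set $S$, call an
element of $S$ \emph{alone} if its block contains no other element of $S$.

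\begin{lemma}\label{l:part}
For all positive integers $n$ and $B$ there are five partitions of
$\{1,\dots,n\}$, each into $\lceil n/B\rceil$ blocks of size at most $B$, with
the following property. For every set $S$ with $|S|\le n/(200B^2)$, one of the
partitions leaves at least $|S|/5$ elements of $S$ alone.
\end{lemma}

\begin{proof}
Cut five independent random orderings of $\{1,\dots,n\}$ into consecutive blocks
of size $B$, the last possibly shorter. Fix $S$ of size $j$, where
$1\le j\le n/(200B^2)$, and reveal the $5j$ positions of its elements one at a
time. A \emph{collision} occurs when an element lands in a block that already
holds an element of $S$. At each step this has conditional probability at most
$j(B-1)/(n-j)\le jB/n$. The probability that some set of size $j$ has at least
$2j$ collisions is therefore at most
\[
\binom nj2^{5j}\Bigl(\frac{jB}{n}\Bigr)^{2j}
\le\Bigl(\frac{32e\,jB^2}{n}\Bigr)^j<2^{-j}.
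\]
These probabilities sum to less than $1$, so some choice of orderings avoids all
these events. For each nonempty admissible $S$, one partition then has fewer
than $2|S|/5$ collisions. The number of elements that are not alone is at most
twice the number of collisions.
\end{proof}

The next lemma is the step where additions save over comparators. We would like
to hash the columns of a sparse matrix in many ways, but can afford to read the
matrix only a constant number of times. We therefore compress it once in the row
direction, hash the columns of the compressed matrix, and decompress the much
smaller results.

\begin{lemma}\label{l:very}
For every integer $k\ge200$ there is a program of length $\calO(k^{10})$ that,
given $k^{10}$ nonnegative numbers of which at most $k$ are nonzero, outputs the
$k$ largest of them.
\end{lemma}

\begin{proof}
Arrange the input as a matrix $Z$ with $N=k^6$ rows and $k^4$ columns. Apply
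Lemma~\ref{l:part} to the row indices with $B=k^2$, noting that
$k\le N/(200B^2)$. Let $A$ be the $5k^4\times N$ incidence matrix of the blocks.
Each column of $A$ has five ones. So $AZ$ and the vector $\boldsymbol\kappa$ of
row sums of $Z$ cost $\calO(k^{10})$ additions.

\emph{Decoding.} Any vector $\mathbf w$ with
$\mathbf 0\le\mathbf w\le\boldsymbol\kappa$ can be recovered from $A\mathbf w$
and $\boldsymbol\kappa$ with $\calO(N\log k)$ instructions. We use the
interval-passing idea of \citet{Braids} and \citet{Chandar}. Start with $l_i=0$
and $u_i=\kappa_i$, and repeat the simultaneous updates
\begin{align*}
l_i&\leftarrow\max\Bigl(l_i,\ \max_{C\ni i}
 \Bigl[(A\mathbf w)_C-\sum_{j\in C\setminus\{i\}}u_j\Bigr]\Bigr),\\
u_i&\leftarrow\min\Bigl(u_i,\ \min_{C\ni i}
 \Bigl[(A\mathbf w)_C-\sum_{j\in C\setminus\{i\}}l_j\Bigr]\Bigr),
\end{align*}
where $C$ ranges over the five blocks containing $i$. A round costs $\calO(N)$
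if the block sums are computed first, and it preserves $l_i\le w_i\le u_i$. The
set $S=\{i:l_i<u_i\}$ starts with at most $k$ elements and never grows. If
$i\in S$ is alone in some block, both brackets for that block equal $w_i$, so
$i$ leaves $S$. Each round thus removes at least a fifth of $S$, and
$\calO(\log k)$ rounds recover $\mathbf w$.

\emph{Hashing.} A random coloring of the $k^4$ columns with $k^2$ colors is
injective on a given set of $k$ columns with probability greater than $1/2$.
There are at most $k^{4k}$ such sets. Hence there is a fixed family of
$\lceil4k\log_2k\rceil$ colorings that contains an injective one for each set.

Let $F$ be the $k^4\times k^2$ incidence matrix of a coloring, so that $ZF$ adds
up the columns of each color. We compute
\[
A(ZF)=(AZ)F
\]
from $AZ$ with $\calO(k^8)$ additions. Every column of $ZF$ lies between
$\mathbf 0$ and $\boldsymbol\kappa$, so we can decode all $k^2$ of them. We then
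sort the $k^8$ entries of $ZF$. This costs $\calO(k^8\log k)$ for one coloring,
and $\calO(k^9\log^2k)=\calO(k^{10})$ for the whole family.

Let $\tau_j(M)$ be the sum of the $j$ largest entries of a matrix $M$. Merging
nonnegative entries by addition cannot decrease $\tau_j$, so
$\tau_j(ZF)\ge\tau_j(Z)$ for $j\le k$. Equality holds when the coloring is
injective on the nonzero columns of $Z$. Therefore
$\tau_j(Z)=\min_F\tau_j(ZF)$. The outputs are the differences
$\tau_j(Z)-\tau_{j-1}(Z)$ for $j=1,\dots,k$.
\end{proof}

We now pass from very sparse lists to lists of small constant density. The price
is a second list whose entries are counted negatively.

\begin{lemma}\label{l:compact}
For all integers $q\ge25$ and $n\ge1$ there is a program of length
$\calO(n\log\log n)$, uniformly in $q$, with the following behavior. Given a
nonnegative list $\z$ of length $n$ with at most $n/q^{42}$ nonzero entries, it
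outputs lists $P,Q$ of length at most $n/q$ each such that
\begin{equation}\label{e:compact}
\mu(\z)=n\delta_0+\mu(P)-\mu(Q).
\end{equation}
\end{lemma}

\begin{proof}
If $n<q^{42}$, then $\z=\mathbf 0$ and empty lists suffice. Otherwise put
$B=q^{20}$.

\emph{One block.} Let $\mathbf w$ be any nonnegative list of length $B$; a shorter
list is padded with zeros. Arrange it as a square matrix. Let $\lambda$ be the
larger of the $(q+1)$-st largest row maximum and the $(q+1)$-st largest column
maximum. Computing $\lambda$ costs $\calO(B)$. If $\mathbf w$ has at most $q$
nonzero entries, then $\lambda=0$.

The entries above $\lambda$ lie in at most $q$ rows and at most $q$ columns. So
$(\mathbf w-\lambda)_+$ has at most $q^2$ nonzero entries. Apply
Lemma~\ref{l:very} to it with $k=q^2$, add $\lambda$ to each output, and call the
resulting list $R$. It consists of the entries of $\mathbf w$ above $\lambda$,
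padded with copies of $\lambda$. Hence
\[
\mu(\mathbf w)=\mu(\min(\mathbf w,\lambda))+\mu(R)-q^2\delta_\lambda .
\]
To \emph{process} the block, replace $\mathbf w$ by $\min(\mathbf w,\lambda)$,
append $R$ to $P$, and append $q^2$ copies of $\lambda$ to $Q$. This costs
$\calO(B)$ and creates no new nonzero entry in the block.

\emph{One pass.} Take the five partitions of Lemma~\ref{l:part} for $n$ and $B$.
For each partition in turn, process all its blocks. The pass costs $\calO(n)$ and
preserves $\mu(\z)+\mu(P)-\mu(Q)$. It adds at most
$5\lceil n/B\rceil q^2\le10n/q^{18}$ entries to each of $P$ and $Q$.

Let $S$ and $S'\subseteq S$ be the supports of $\z$ before and after the pass. A
block that meets $S'$ had $\lambda>0$ when it was processed, so it contains more
than $q$ elements of $S$. Each partition therefore has at most $|S|/q$ blocks
meeting $S'$. On the other hand, $|S'|\le n/q^{42}\le n/(200B^2)$, so some
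partition has at least $|S'|/5$ such blocks. It follows that
\[
|S'|\le5|S|/q\le|S|/\sqrt q .
\]

\emph{Iteration.} After $84$ passes the support has size at most $n/(q^2)^{42}$.
We may then continue with $q^2$ in place of $q$. After $\calO(\log\log n)$
squarings the bound on the support is below $1$, so $\z=\mathbf 0$ and
\eqref{e:compact} holds. Each of $P$ and $Q$ has length at most
$840\,n\sum_{j\ge0}q^{-18\cdot2^j}\le n/q$.
\end{proof}

With conditional moves the same task has linear cost. The proof uses the greedy
routing of \citet{Pippenger} and a division into light and heavy rows as in
\citet{OptORAMa}. A table lookup takes the place of word operations.

\begin{lemma}\label{l:move}
With conditional moves and $q=25$, Lemma~\ref{l:compact} holds with a program of
length $\calO(n)$ in which all entries of $Q$ are zero.
\end{lemma}

\begin{proof}
It suffices to move the nonzero entries into a list $P$ of length at most $n/25$,
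padded with zeros. For bounded $n$ we do this by sorting, so let $n$ be large.
Put $B=500$ and $\rho=1/(200B^2)$. A comparison bit or a Boolean operation costs
$\calO(1)$ instructions.

Suppose that at most $\rho m$ of $m$ positions are flagged. Give one slot to each
block of the partitions of Lemma~\ref{l:part} for $m$ and $B$. Cycle through the
five partitions. Whenever a block contains exactly one unassigned flagged
position, assign that position to the block's slot. No slot is used twice, and
each cycle assigns at least a fifth of the remaining flagged positions. Thus
$\calO(m\log m)$ instructions compute $5m$ \emph{switch bits} that record the
assignment. Given these bits, moving one number from each flagged position to
its slot costs $\calO(m)$ in total.

Pad $\z$ with zeros and arrange it in $R=\lceil n/w\rceil$ rows of length
$w=\lceil\frac12\log_2n\rceil$. Call a row \emph{heavy} if it has more than
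$\rho w$ nonzero entries. Since $25^{-42}\le\rho^2$, at most $\rho R$ rows are
heavy. Move the heavy rows whole into $5\lceil R/B\rceil$ row slots, and set the
originals to zero. This costs $\calO(R\log R+Rw)=\calO(n)$.

Each row can now be moved into $5\lceil w/B\rceil$ slots of its own, once its
switch bits are known. These bits depend only on the row's pattern of nonzero
entries, which we encode as an integer below $2^w$. The program contains a table
of $\calO(\sqrt n)$ constant records. Each holds an admissible pattern and its
$5w$ switch bits, encoded as one integer. Make one record (pattern, row number)
for each row. Sort all records by pattern with a sorting network, placing a table
record before the row records with the same pattern. One scan copies the switch
integer of each table record to the row records that follow it. A second sort
restores the original order. All this costs $\calO((R+\sqrt n)\log n)=\calO(n)$.

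Each row extracts its bits by $5w$ successive comparisons with powers of two, and
then moves its entries, at cost $\calO(w)$. The total number of slots is
\[
5w\lceil R/B\rceil+5R\lceil w/B\rceil=(1+o(1))\,n/50\le n/25.\qedhere
\]
\end{proof}

\paragraph{Producing a sparse list.}
Sparse lists arise as the errors of an approximate sort. We use the
sort--scramble--sort construction known from the theory of sorting networks
\citep{Chvatal}, and prove the property that we need.

\begin{lemma}\label{l:near}
Let $q\ge25$ and $m\ge1$ be integers, $B=2q^{90}$ and $n=Bm$. A program of length
$\calO(n\log q)$ rearranges any $n$ numbers into a $B\times m$ matrix with the
following property. For each $r$, let $p_r$ be the $\lceil m/2\rceil$-th smallest
entry of row $r$. Then at most $n/q^{42}$ entries of rows $1,\dots,r$ are above
$p_r$, and at most $n/q^{42}$ entries of rows $r,\dots,B$ are below $p_r$.
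\end{lemma}

\begin{proof}
Sort each column in increasing order, apply a fixed permutation within each row,
and sort each column again. This costs $\calO(n\log B)=\calO(n\log q)$. Put
$\varepsilon=\sqrt{\ln(2B+2)/B}$. Since $\ln(2B+2)\le91\ln q$, we have
$6\varepsilon\le q^{-42}$.

Mark the entries that lie in some lower half-line, open or closed. After the
first sort, the marked positions form one of $(B+1)^m$ patterns. Fix a pattern,
let $c$ be its mean number of marks per column, and fix a set $J$ of columns.
Choose the row permutations independently at random. By Hoeffding's inequality,
the probability that more than $c|J|+\varepsilon n$ marks land in $J$ is at most
$e^{-2\varepsilon^2n}=(2B+2)^{-2m}$. There are $(2B+2)^m$ pairs of a pattern and
a set, so some choice of permutations avoids all these events. Fix that choice.

Let $c_j$ be the final number of marks in column $j$. Taking $J=\{j:c_j>c\}$
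shows that, for every input and every lower half-line,
\begin{equation}\label{e:balance}
\sum\nolimits_j|c_j-c|\le2\varepsilon n .
\end{equation}
Apply this to $(-\infty,p_r]$. At least $m/2$ columns have $c_j\ge r$, so
\eqref{e:balance} gives $m(r-c)_+\le4\varepsilon n$. The number of entries above
$p_r$ in rows $1,\dots,r$ is
\[
\sum\nolimits_j(r-c_j)_+\le m(r-c)_++\sum\nolimits_j|c_j-c|\le6\varepsilon n .
\]
By taking complements, \eqref{e:balance} also holds for upper half-lines. The
second assertion follows in the same way from $[p_r,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sub}]
In the matrix of Lemma~\ref{l:near}, let $\va_r$ be the list of entries in rows
$1,\dots,r$, and let $\vb_r$ be the list of the other entries. After padding with
zeros to length $n$, the lists $(\va_r-p_r)_+$ and $(p_r-\vb_r)_+$ satisfy the
hypothesis of Lemma~\ref{l:compact}. Apply that lemma in case (a), or
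Lemma~\ref{l:move} in case (b). Map the outputs back by $u\mapsto p_r+u$ and
$u\mapsto p_r-u$, respectively. Since
$\delta_u=\delta_{\min(u,p)}+\delta_{\max(u,p)}-\delta_p$, we obtain
\begin{align}
\mu(\va_r)&=\mu(\min(\va_r,p_r))+\mu(P')-\mu(Q'),\label{e:low}\\
\mu(\vb_r)&=\mu(\max(\vb_r,p_r))+\mu(P'')-\mu(Q''),\label{e:high}
\end{align}
where each of the four new lists has length at most $n/q$. Once $p_r$ is known,
this costs $\calO(T(n))$. In case (b), every entry of $Q'$ and $Q''$ equals $p_r$.

\textsc{Select}. Let the input have length $n_0$. Take
$q=\max(25,\lceil\log_2n_0\rceil)$ in case (a) and $q=25$ in case (b), and let
$B=2q^{90}$. Only finitely many $n_0$ satisfy $n_0<B$, and for these we sort.
Otherwise let $n=B\lceil2n_0/B\rceil\le3n_0$ and $m=n/B$. Add $n/2-k$ copies of
the minimum and $n/2-n_0+k$ copies of the maximum. The desired value $v$ is now
the $(n/2)$-th smallest entry of a list $\z$ of length $n$.

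Apply Lemma~\ref{l:near} to $\z$. Put $r_\pm=B/2\pm B/q$ and $p_\pm=p_{r_\pm}$.
At most $r_-m+n/q^{42}<n/2$ entries are below $p_-$. At least
$r_+m-n/q^{42}\ge n/2$ entries are at most $p_+$. Hence $p_-\le v\le p_+$.

Use \eqref{e:low} with $r=r_-$ and \eqref{e:high} with $r=r_+$. Let $P$ consist
of $P'$, $P''$ and the entries of rows $r_-+1,\dots,r_+$. Let $Q$ consist of $Q'$
and $Q''$. Then $|P|\le4n/q$ and $|Q|\le2n/q$. Write $N_X(t)$ for the number of
entries of a list $X$ that are at most $t$. For $t\in[p_-,p_+)$ we have
$N_{\z}(t)=r_-m+N_P(t)-N_Q(t)$. With $h=n/2-r_-m=n/q$, this gives
\begin{equation}\label{e:rank}
t<v\iff N_{\z}(t)<n/2\iff N_P(t)<h+N_Q(t).
\end{equation}
Clip $P$ and $Q$ to $[p_-,p_+]$, which does not affect \eqref{e:rank}. Let
$P_{(i)}$ and $Q_{(i)}$ denote their $i$-th smallest entries. Set $Q_{(0)}=p_-$,
and let an index beyond the end of either list give $p_+$. For
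$t\in[Q_{(j)},Q_{(j+1)})$ we have $N_Q(t)=j$, so $t<v$ if and only if
$t<P_{(h+j)}$. Measuring the interval $[p_-,v)$ piece by piece yields
\begin{equation}\label{e:select}
v=p_-+\sum_{j=0}^{|Q|}
\Bigl(\clip\bigl(P_{(h+j)},Q_{(j)},Q_{(j+1)}\bigr)-Q_{(j)}\Bigr).
\end{equation}

In case (a), we find $p_\pm$ by sorting their rows, and we evaluate
\eqref{e:select} by sorting $P$ and $Q$. These sorts cost
$\calO((n/q)\log n)=\calO(n)$. Lemmas~\ref{l:compact} and~\ref{l:near} cost
$\calO(n\log\log n)$, as required.

In case (b), $N_Q(t)=|Q'|$ throughout $[p_-,p_+)$, so \eqref{e:rank} gives
$v=P_{(h+|Q'|)}$. This rank does not depend on the input. We find $p_-$, $p_+$
and $v$ by three recursive calls, on lists of total length at most
\[
2n/B+4n/25\le n_0/2 .
\]
The remaining work is $\calO(n_0)$, so the total is $\calO(n_0)$.

\textsc{Split}. Apply Lemma~\ref{l:near} with $q=25$, so that $B=B_0$. Let
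$r=B/2$, and find $p=p_r$ by \textsc{Select}. Output $\va=\min(\va_r,p)$,
$\vb=\max(\vb_r,p)$, $P=(P',P'')$ and $Q=(Q',Q'')$. The required identity is the
sum of \eqref{e:low} and \eqref{e:high}.
\end{proof}

\begin{rmk}
Fix any finite set of inputs, such as all vectors with $b$-bit entries. On this
set, every conditional move of a given program equals $\clip(u,-Mv_+,Mv_+)$ for a
large enough constant $M$. Part (b) therefore gives a ReLU network with
$\calO(D)$ weights that is exact on the set. The precision $b$ affects the
magnitude of the weights but not their number. We do not know whether $\calO(D)$
weights suffice on all of $\bbR^D$; part (a) leaves a gap of $\log\log D$.
\end{rmk}

\begin{rmk}
Probability is used only to show that suitable partitions, colorings and
permutations exist. They are fixed once, and the resulting program is
deterministic and correct on every input. We have not given an efficient
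deterministic procedure for finding them. The constants in the proofs are also
very large, so the result is asymptotic and we report no experiments.
\end{rmk}

\end{document}
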